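\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\cu}{{\mathcal U}}
\newcommand{\cw}{{\mathcal W}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\Ar}{{\mathcal A}_{\textup{random}}}
\newcommand{\Ad}{{\mathcal A}_{\textup{det}}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

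\begin{document}
\title{Zero quantum capacity under adversarial quantum noise: what survives of the minimax formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two numbers attached to a finite-dimensional arbitrarily varying quantum channel (AVQC). The first is its entanglement transmission capacity with common randomness. The second is the smallest quantum capacity of a memoryless channel in its closed convex hull. Their classical counterparts are equal by the minimax theorem. We prove that one of them vanishes if and only if the other does, and we bound the first from below by an explicit, dimension-dependent power of the second. Equality fails as badly as this permits: for AVQCs with two states and growing dimension, the first number can be arbitrarily small while the second is arbitrarily large.\\
The method also gives a positivity criterion for compound quantum channels. A closed set of channels has positive quantum capacity if and only if every pair of its members has. This holds exactly when every member has positive capacity and every pair violates the weak monotonicity of entropy in a single channel use, with auxiliary systems of unrestricted finite dimension. The two capacity inequalities behind these results are optimal, one exactly and the other up to a universal constant.
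\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The first thing one wants to know about a link exposed to interference is whether anything can be sent over it. Classical information theory has a simple answer when sender and receiver share randomness. Interference that changes from letter to letter is then exactly as harmful as the worst memoryless noise it can imitate \cite{bbt}. This minimax formula reduces the adversarial problem to Shannon's. The present paper determines how much of the reduction remains valid when the task is to transmit entanglement.

The model is the arbitrarily varying quantum channel (AVQC) of Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn}. A set $\fri=\{\cn_s\}_{s\in\mathbf S}$ of channels between finite-dimensional systems is given, and an adversary selects one of them for each channel use. The code has to work for all of his selections. It is shown in \cite{abbn} that the capacity with common randomness is
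\begin{equation}\label{eq:intro}
\Ar(\fri)=\lim_{l\to\infty}\frac1l\max_{\rho}\inf_{\cn\in\conv(\fri)}I_c(\rho,\cn^{\otimes l}).
\end{equation}
By drawing his choices independently from a fixed distribution, the adversary can imitate any memoryless channel in $\conv(\fri)$. Hence $\Ar(\fri)$ is at most
\begin{equation}
Q_{\min}(\fri):=\inf_{\cn\in\conv(\fri)}Q(\cn),
\end{equation}
where $Q$ is the quantum capacity.

There are two obstacles to a bound in the other direction. The function $\cn\mapsto I_c(\rho,\cn^{\otimes l})$ need not be convex for $l>1$, so the minimax theorem does not apply to (\ref{eq:intro}). Moreover, the sender cannot use a separate code for each candidate channel and repeat the message in all of them, since quantum information cannot be copied. It is therefore conceivable that $\Ar(\fri)=0$ although every channel in the convex hull is a good one. Our results are as follows.\\
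{\bf First}, this never happens. For every AVQC, $\Ar(\fri)=0$ if and only if $Q_{\min}(\fri)=0$, and there is an explicit lower bound on $\Ar(\fri)$ in terms of $Q_{\min}(\fri)$ and the dimensions. The same holds against an adversary who feeds entangled states into a finite-dimensional port of the channel.\\
{\bf Second}, for a closed set of channels that need not be convex, used as a compound channel, positivity of the capacity is decided by pairs. The capacity vanishes for one of two reasons only. Either one member is useless on its own, or two members obey an entropic form of the no-cloning principle that refers to a single channel use.\\
{\bf Third}, the minimax formula itself is false. There are AVQCs with two states, of growing dimension, along which $Q_{\min}\to\infty$ and $\Ar\to0$.

The idea behind the positive results is the following. If $\cn_1$ has positive capacity, the sender can transmit an auxiliary system in such a way that it arrives whenever $\cn_1$ is the true channel. We call this a side channel \emph{addressed} to $\cn_1$. Now take a good input for the mixture $\frac12(\cn_1+\cn_2)$. It is adapted to the situation in which $\cn_1$ acts on some letters and $\cn_2$ on the others. The sender transmits one group of letters and applies $\cn_2$ to the other group \emph{herself}. She addresses the simulated output to $\cn_1$ and the simulated environment to $\cn_2$. Then she repeats this with the groups exchanged. If the true channel is $\cn_1$, the receiver sees the situation for which the input was designed. If it is $\cn_2$, he holds complementary parts of the same pure state in the two rounds, and the two coherent informations cancel. One channel gains and the other loses nothing. Symmetrizing gives a code for the pair, and a secret sharing scheme combines the codes for pairs into a code for the whole set.

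These results reduce the zero-capacity question for AVQCs with common randomness to that for memoryless channels. They do not answer the latter, which is the special case $|\fri|=1$.

\subsection{Related Work}
The minimax formula for classical arbitrarily varying channels with random codes goes back to Blackwell, Breiman and Thomasian \cite{bbt}. Ahlswede \cite{ahlswede} related it to deterministic codes. Minimax formulas are also known for channels with classical input and quantum output \cite{ahlswede-blinovsky,bbjn} and for entanglement-assisted message transmission \cite{bjk}; see \cite{cyb} for quantum adversaries. In these settings the memoryless capacity has a single-letter expression. The quantum capacity behaves differently. It is not convex in the channel \cite{smith-yard}, and no fixed block length detects its positivity for all channels \cite{cubitt}.

We use the coding theorems of \cite{bbn} for compound channels, of \cite{abbn} for AVQCs, and of \cite{kmwy,bdnw} for quantum adversaries. The authors of \cite{abbn} point out that the minimax theorem is not available to them, and they ask for exact zero-capacity conditions. They give a sufficient condition for $\Ar=0$, called qc-symmetrizability. Boche and N\"otzel \cite{boche-noetzel} found another one. We know of no earlier condition that is also necessary, apart from the vanishing of (\ref{eq:intro}) itself.

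Three of our ingredients have precursors. Placing the output and the environment of a channel into the two halves of a side channel is the device by which Smith, Smolin and Winter \cite{ssw} proved additivity of their assisted capacity. Here the side channels are not given for free and have to be made from the unknown channel. That no-cloning is the only restriction on quantum access structures is known from secret sharing \cite{cgl,gottesman}. The scheme with shares on the edges of a complete graph is due to Hayden and May \cite{hayden-may}, and versions with one share per edge appear in \cite{hnss,wks}. Finally, the channel in our counterexample is modeled on the retrocorrectable channels of \cite{bdss} and on their use in nonadditivity proofs \cite{lwzg,smith-smolin}.

\subsection{Outline}
Section \ref{sec:notation} fixes notation. Section \ref{sec:results} recalls the coding theorems and states our results. The achievability proof has three parts. Addressed side channels are constructed in Section \ref{sec:side}, codes for two channels in Section \ref{sec:pair}, and codes for arbitrary sets in Section \ref{sec:sets}. The criterion for compound channels is proved in Section \ref{sec:zero}. Section \ref{sec:examples} contains the counterexample to the minimax formula and shows that our two basic inequalities are optimal.

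\section{Notation and conventions}\label{sec:notation}
Hilbert spaces are complex and finite-dimensional, and logarithms are to base two. We write $\mathcal C(\hr,\kr)$ for the compact convex set of channels from $\hr$ to $\kr$. Sets of channels are non-empty. We assume that $d_\hr=\dim\hr$ and $d_\kr=\dim\kr$ are at least $2$, and put
\begin{equation}
\Lambda:=\log(d_\hr d_\kr^2)\ \ge 3 .
\end{equation}
The distance of two states is $\frac12\|\sigma-\tau\|_1$, and that of two channels is $\frac12\|\cn-\cm\|_\lozenge$. Both are at most one. The closure of $\fri\subset\mathcal C(\hr,\kr)$ is $\overline\fri$, and $(\fri)_\delta$ is the set of channels at distance at most $\delta$ from some member of $\fri$. For a channel $\ct$ from a space $\fr$ to itself, $F_e(\ct)$ is its entanglement fidelity on the maximally mixed state.

For a state on several systems, $S(X)$ is the von Neumann entropy of the marginal on $X$. Mutual and conditional mutual information are written $I(X:Y)$ and $I(X:Y|Z)$, and
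\begin{equation}
I(R\rangle X):=S(X)-S(RX)
\end{equation}
is the coherent information. We use the following standard facts \cite{wilde}.
\begin{itemize}
\item[E1] $I(R\rangle X)$ is convex in the state, additive on product states, and does not increase under channels acting on $X$. Its modulus is at most $\log\dim R$.
\item[E2] (Weak monotonicity.) $I(R\rangle X)+I(R\rangle Y)\le0$, with equality if the state of $RXY$ is pure.
\item[E3] The values of $I(R\rangle X)$ on two states at distance at most $\delta$ differ by at most $2\delta\log\dim R+2\sqrt\delta$.
\end{itemize}
E3 is the Alicki--Fannes inequality in Winter's form \cite{winter}, combined with the bound $h(x)\le2\sqrt{x(1-x)}$ on the binary entropy.

Suppose a state $\psi$ lives on $\hr^{\otimes l}$ and on further systems that include $R$ and $X$. Then $I(R\rangle XB^l)_{\psi,\cn}$ denotes the coherent information after $\cn^{\otimes l}$ has turned $\hr^{\otimes l}$ into the outputs $B^l$. The value $l=0$ is allowed. If $\psi$ is a purification of $\rho$ on $R\otimes\hr^{\otimes l}$, then $I_c(\rho,\cn^{\otimes l})=I(R\rangle B^l)_{\psi,\cn}$.

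\section{Basic definitions and main results}\label{sec:results}
\subsection{Codes and capacities}
Let $\fri=\{\cn_s\}_{s\in\mathbf S}\subset\mathcal C(\hr,\kr)$ and write $\cn_{s^l}=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$. An $(l,k)$-code is a pair $\cP\in\mathcal C(\fr,\hr^{\otimes l})$, $\crr\in\mathcal C(\kr^{\otimes l},\fr)$ with $\dim\fr=k$. A random code is a probability measure on such pairs. (In \cite{abbn,bbn} the decoder may map into a space larger than $\fr$, which does not change the capacities.)

\begin{definition}
Each of the following capacities is the supremum of $\liminf_{l}\frac1l\log k_l$ over the indicated sequences.
\begin{enumerate}
\item The compound capacity $Q(\fri)$: $(l,k_l)$-codes with $\inf_{\cn\in\fri}F_e(\crr_l\circ\cn^{\otimes l}\circ\cP_l)\to1$. We write $Q(\cn)$ for $Q(\{\cn\})$.
\item The capacity $\Ar(\fri)$ of the AVQC: random $(l,k_l)$-codes $\mu_l$ with
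\[\inf_{s^l\in\mathbf S^l}\int F_e(\crr\circ\cn_{s^l}\circ\cP)\,d\mu_l(\cP,\crr)\to1.\]
\item The capacity $\Ad(\fri)$: as in 2., with point measures $\mu_l$.
\end{enumerate}
\end{definition}

Following \cite{abbn}, a finite AVQC is \emph{symmetrizable} if, for every $l$ and any finitely many states $\rho_i$ on $\hr^{\otimes l}$, there are distributions $p_i$ on $\mathbf S^l$ with $\sum_{s^l}p_i(s^l)\cn_{s^l}(\rho_j)=\sum_{s^l}p_j(s^l)\cn_{s^l}(\rho_i)$ for all $i,j$.

A \emph{quantum adversary} is described by a channel $\ct\in\mathcal C(\hr\otimes\mathcal J,\kr)$. He may feed any state on $\mathcal J^{\otimes l}$ into $\ct^{\otimes l}$. The capacity $\Ar(\ct)$ is defined as above, with the infimum taken over these states. We put $\ct_\sigma:=\ct(\,\cdot\otimes\sigma)$ for states $\sigma$ on $\mathcal J$.

\begin{theorem}[Known coding theorems]\label{thm:known}
Let $\fri\subset\mathcal C(\hr,\kr)$.
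\begin{enumerate}
\item \textup{\cite{bbn}} $Q(\fri)=\lim_{l}\frac1l\max_\rho\inf_{\cn\in\fri}I_c(\rho,\cn^{\otimes l})$. By superadditivity the limit is also the supremum over $l$.
\item \textup{\cite{abbn}} $\Ar(\fri)=Q(\conv(\fri))$. If $\fri$ is finite, then $\Ad(\fri)=0$ when $\fri$ is symmetrizable, and $\Ad(\fri)=\Ar(\fri)$ otherwise.
\item \textup{\cite{kmwy,bdnw}} $\Ar(\ct)=Q(\{\ct_\sigma\}_\sigma)$.
\end{enumerate}
\end{theorem}
Part 1 implies $0\le Q(\fri)\le\log\min\{d_\hr,d_\kr\}\le\Lambda/3$.

\subsection{Arbitrarily varying quantum channels}
Our main result is the following.
\begin{theorem}\label{thm:main}
Let $\fri\subset\mathcal C(\hr,\kr)$ be an AVQC, finite or infinite. Let $D$ be the real dimension of its affine hull and $r=Q_{\min}(\fri)$. Then
\begin{equation}\label{eq:main}
r\left(\frac{r}{6\Lambda}\right)^{4D+1}\ \le\ \Ar(\fri)\ \le\ r .
\end{equation}
In particular, $\Ar(\fri)=0$ if and only if $\overline{\conv(\fri)}$ contains a channel of zero quantum capacity.
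\end{theorem}
The proof is completed in Section \ref{sec:sets}. Note that $D\le|\mathbf S|-1$ for a finite AVQC.

\begin{corollary}
\begin{enumerate}
\item A finite AVQC has $\Ad(\fri)=0$ if and only if it is symmetrizable or $\conv(\fri)$ contains a channel of zero quantum capacity.
\item For a quantum adversary, $\Ar(\ct)=0$ if and only if $Q(\ct_\sigma)=0$ for some state $\sigma$ on $\mathcal J$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with parts 2 and 3 of Theorem \ref{thm:known}. The convex hull of a finite set and the set $\{\ct_\sigma\}_\sigma$ are both closed and convex.
\end{proof}

The upper bound in (\ref{eq:main}) is in general not attained, and no positive lower bound in terms of $r$ and $D$ alone is possible.
\begin{theorem}\label{thm:gap}
For all integers $n\ge1$ and $t\ge2n$ there is an AVQC $\fri=\{\cn_1,\cn_2\}$ with $\Lambda\le7t$ such that
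\begin{equation}
Q_{\min}(\fri)\ge\frac n5\qquad\text{and}\qquad\Ar(\fri)\le Q(\{\cn_1,\cn_2\})\le\frac{3n^2}{t}+2^{1-n}.
\end{equation}
\end{theorem}
With $t=2n^3$ we get $Q_{\min}\to\infty$ and $\Ar\to0$ as $n\to\infty$. The proof is in Section \ref{sec:gap}.

\subsection{Compound quantum channels}
Theorem \ref{thm:main} rests on two inequalities for compound capacities.
\begin{theorem}\label{thm:pair}
Let $r>0$, and suppose that each of the channels $\cn_1$, $\cn_2$ and $\frac12(\cn_1+\cn_2)$ in $\mathcal C(\hr,\kr)$ has quantum capacity at least $r$. Then
\begin{equation}\label{eq:pair}
Q(\{\cn_1,\cn_2\})\ge\frac{r^2}{r+\Lambda}\ge\frac{3r^2}{4\Lambda}.
\end{equation}
\end{theorem}
\begin{theorem}\label{thm:union}
Let $m\ge2$ and $\fri_1,\dots,\fri_m\subset\mathcal C(\hr,\kr)$ with $Q(\fri_i\cup\fri_j)>0$ for all $i<j$. Then
\begin{equation}\label{eq:union}
Q(\fri_1\cup\dots\cup\fri_m)\ge\Big(\sum_{i<j}\frac1{Q(\fri_i\cup\fri_j)}\Big)^{-1}.
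\end{equation}
\end{theorem}
These are proved in Sections \ref{sec:pair} and \ref{sec:sets}. For every $m$ there is a case of equality in (\ref{eq:union}), see Section \ref{sec:switch}. The order $r^2/\Lambda$ in (\ref{eq:pair}) cannot be improved either. For $2n\le t\le2^n$ and $r=n/5$, the channels of Theorem \ref{thm:gap} satisfy the hypothesis of Theorem \ref{thm:pair}, while $Q(\{\cn_1,\cn_2\})\le5n^2/t\le875\,r^2/\Lambda$.

For sets that are not convex, a second obstruction to positive capacity appears.
\begin{definition}\label{def:mono}
Fix $\cn_1,\cn_2\in\mathcal C(\hr,\kr)$. The \emph{yield} of a state $\psi$ on $R\otimes X_1\otimes X_2\otimes\hr^{\otimes l}$ is the pair $(y_1,y_2)$ with
\begin{equation}
y_i:=I(R\rangle X_iB^l)_{\psi,\cn_i}.
\end{equation}
The pair $(\cn_1,\cn_2)$ is \emph{monogamous} if $y_1+y_2\le0$ for all systems $R,X_1,X_2$ and all states $\psi$ with $l=1$.
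\end{definition}
\begin{theorem}\label{thm:compound}
For every $\fri\subset\mathcal C(\hr,\kr)$ the following are equivalent.
\begin{enumerate}
\item $Q(\fri)>0$.
\item $Q(\{\cn_1,\cn_2\})>0$ for all $\cn_1,\cn_2\in\overline\fri$.
\item Every member of $\overline\fri$ has positive quantum capacity, and no pair of members of $\overline\fri$ is monogamous.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{sec:zero}. We close this section with some remarks.\\
1. If $\cn_1$ and $\cn_2$ are the two marginals of one broadcast channel, they are monogamous by E2. In this sense monogamy is an entropic form of no-cloning. It involves one channel use, but we have no bound on the dimensions of the auxiliary systems.\\
2. For $\cn_1=\cn_2$, monogamy says that the capacity with symmetric side channels vanishes \cite[Lemma 1 and Theorem 2]{ssw}. In general it says that the environment of $\cn_2$ is less noisy than $\cn_1$ in the presence of side systems, see (\ref{eq:lessnoisy}) below. Orders of this kind are studied in \cite{hrf}. The example of Zhu and Wang \cite{zhu-wang} shows that a monogamous pair need not come from a broadcast channel.\\
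3. Neither half of condition 3 can be dropped. The two partial traces on a pair of qubits have capacity one each and are monogamous. The channel with positive partial transpose used in \cite{smith-yard} has zero capacity and is not monogamous with itself.

\section{Achievability I: Addressed side channels}\label{sec:side}
We start with two routine lemmas. The first is the continuity argument of Leung and Smith \cite{leung-smith}, with side systems included. Put
\begin{equation}
\nu(\delta):=4\delta\log d_\kr+4\sqrt\delta .
\end{equation}
\begin{lemma}\label{lem:cont}
If $\cn,\cm\in\mathcal C(\hr,\kr)$ have distance at most $\delta$, then for every state $\psi$
\begin{equation}
\big|I(R\rangle XB^l)_{\psi,\cn}-I(R\rangle XB^l)_{\psi,\cm}\big|\le l\,\nu(\delta).
\end{equation}
Consequently $Q((\fri)_\delta)\ge Q(\fri)-\nu(\delta)$ and $Q(\overline\fri)=Q(\fri)$. Moreover, $Q(\{\cn_1,\cn_2\})$ is continuous in $(\cn_1,\cn_2)$.
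\end{lemma}
\begin{proof}
Replace $\cn$ by $\cm$ in one position at a time. The states before and after step $i$ have distance at most $\delta$, and they agree once the output $B_i$ is traced out. For $Y=X$ or $Y=RX$, the change of $S(YB^l)$ is therefore the change of a conditional entropy of $B_i$. By E3 it is at most $\nu(\delta)/2$. Summing over $i$ and over the two choices of $Y$ proves the inequality. The other claims follow from part 1 of Theorem \ref{thm:known}.
\end{proof}

\begin{lemma}[Time sharing]\label{lem:time}
For every finite ensemble $(p_x,\sigma_x)_{x\in\mathbf X}$ of states on $R\otimes\hr^{\otimes l}$ with $l\ge1$,
\begin{equation}
l\,Q(\fri)\ge\inf_{\cn\in\fri}\sum_xp_x\,I(R\rangle B^l)_{\sigma_x,\cn}.
\end{equation}
\end{lemma}
\begin{proof}
Splitting each $\sigma_x$ into pure states does not decrease the right-hand side, by convexity. So assume that $\sigma_x$ is pure, with marginal $\rho_x$ on $\hr^{\otimes l}$. For large $L\in\nn$, the input $\bigotimes_x\rho_x^{\otimes\lfloor Lp_x\rfloor}$ occupies at most $Ll$ channel uses. For every $\cn$ its coherent information is at least
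\[L\sum_xp_xI_c(\rho_x,\cn^{\otimes l})-|\mathbf X|\log\dim R.\]
Apply part 1 of Theorem \ref{thm:known}, divide by $L$ and let $L\to\infty$.
\end{proof}

\begin{remark}
For $l=1$ the average in Lemma \ref{lem:time} is convex in $\cn$ and affine in the ensemble. The minimax theorem then gives $\Ar(\fri)\ge\inf_{\cn\in\conv(\fri)}\max_\rho I_c(\rho,\cn)$. Any gap between $\Ar$ and $Q_{\min}$ is thus due to superadditivity of the coherent information.
\end{remark}

The next lemma prices the side channels. A qubit that has to arrive only when the true channel lies in $\fri_j$ costs $1/Q(\fri_j)$ channel uses.
\begin{lemma}[Addressed side channels]\label{lem:side}
Let $\fri,\fri_1,\dots,\fri_k\subset\mathcal C(\hr,\kr)$ with $Q(\fri_j)>0$ for all $j$. Let $\psi$ be a state on $R\otimes X_1\otimes\dots\otimes X_k\otimes\hr^{\otimes l}$, where $l\ge0$. Suppose that for every $\cn\in\fri$ there is a set $J\subset\{j:\cn\in\fri_j\}$ with
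\begin{equation}
I(R\rangle X_JB^l)_{\psi,\cn}\ge\gamma,\qquad X_J:=\bigotimes_{j\in J}X_j .
\end{equation}
Then
\begin{equation}
Q(\fri)\cdot\Big(l+\sum_{j=1}^k\frac{\log\dim X_j}{Q(\fri_j)}\Big)\ge\gamma .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\gamma>0$ and, after omitting trivial systems, that $\dim X_j\ge2$. Fix $0<r_j<Q(\fri_j)$ and put $l_j=\lceil n\log(\dim X_j)/r_j\rceil$. For large $n$ there are codes $(\cP_j,\crr_j)$ of length $l_j$, on spaces $\fr_j\supset X_j^{\otimes n}$, with
\[F_e(\crr_j\circ\cn^{\otimes l_j}\circ\cP_j)\ge1-\eps_n\qquad(\cn\in\fri_j),\]
where $\eps_n\to0$.

Let $\cu_{w_j}$ run through the conjugations by the discrete Weyl unitaries of $\fr_j$. For any channel $\ct$ on $\fr_j$, the uniform average of $\cu_{w_j}^{-1}\circ\ct\circ\cu_{w_j}$ is a mixture of Weyl conjugations in which the identity has weight $F_e(\ct)$. Its distance from the identity is therefore at most $1-F_e(\ct)$.

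For $w=(w_1,\dots,w_k)$, let $\sigma_w$ be the state obtained from $\psi^{\otimes n}$ by applying $\cP_j\circ\cu_{w_j}$ to $X_j^{\otimes n}$ for each $j$. It lives on $R^{\otimes n}\otimes\hr^{\otimes L}$ with $L=nl+\sum_jl_j$, and it does not depend on the true channel.

Now fix $\cn\in\fri$ and its set $J$. After $\cn^{\otimes L}$ has acted on $\sigma_w$, discard the $j$-th block of outputs if $j\notin J$, and apply $\cu_{w_j}^{-1}\circ\crr_j$ to it if $j\in J$. Then average over uniformly distributed $w$. The result is within distance $k\eps_n$ of $n$ copies of the state of $RX_JB^l$ in the hypothesis. Data processing, convexity and E3 give
\[
\mathbb E_w\,I(R^{\otimes n}\rangle B^L)_{\sigma_w,\cn}\ge n\gamma-2k\eps_n\,n\log\dim R-2\sqrt{k\eps_n}.
\]
The right-hand side is independent of $\cn$, so by Lemma \ref{lem:time} it is at most $L\,Q(\fri)$. Divide by $n$, let $n\to\infty$, and finally let $r_j\to Q(\fri_j)$.
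\end{proof}

\section{Achievability II: Two channels}\label{sec:pair}
Fix $\cn_1,\cn_2\in\mathcal C(\hr,\kr)$ and put $\bar\cn=\frac12(\cn_1+\cn_2)$. When we take tensor products of states as in Definition \ref{def:mono}, we group the systems of the same name together. Yields then add. The following lemma is the central step of the paper.

\begin{lemma}[Simulation at the sender]\label{lem:sim}
For every state $\rho$ on $\hr^{\otimes l}$ there is a state $\psi$ on $R\otimes X_1\otimes X_2\otimes\hr^{\otimes2l}$ with $\log\dim X_1=\log\dim X_2=l\Lambda$ whose yield satisfies
\begin{equation}
y_1=y_2\ge2I_c(\rho,\bar\cn^{\otimes l}).
\end{equation}
\end{lemma}
\begin{proof}
For $T\subset\{1,\dots,l\}$, let $c(T)$ be the coherent information of $\rho$ when $\cn_1$ acts on the positions in $T$ and $\cn_2$ on the others. By convexity,
\[I_c(\rho,\bar\cn^{\otimes l})\le2^{-l}\sum_Tc(T)=2^{-l}\sum_T\frac{c(T)+c(T^c)}2 .\]
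So we can fix $T$ with
\begin{equation}
c:=c(T)+c(T^c)\ge2I_c(\rho,\bar\cn^{\otimes l}).
\end{equation}
Let $A'$ denote the inputs in $T$ and $A''$ those in $T^c$, and let $\varphi$ on $RA'A''$ purify $\rho$. Let $V:\hr\to\kr\otimes E$ be a Stinespring isometry of $\cn_2$ with $\dim E=d_\hr d_\kr$. Its tensor powers map $A'$ to $B'E'$ and $A''$ to $B''E''$. We derive two states from $\varphi$:
\begin{center}
\begin{tabular}{c|cccc}
state&$V$ is applied to&channel input&$X_1$&$X_2$\\\hline
$\varphi'$&$A''$&$A'$&$B''$&$E''$\\
$\varphi''$&$A'$&$A''$&$B'$&$E'$
\end{tabular}
\end{center}

Suppose first that the channel is $\cn_1$. In $\varphi'$, the receiver holds the output of $\cn_1$ on $T$ and, in $X_1$, the output of $\cn_2$ on $T^c$. Hence $y_1(\varphi')=c(T)$. In the same way $y_1(\varphi'')=c(T^c)$.

Suppose next that the channel is $\cn_2$. Then every position has been subjected to $V$, either by the sender or by the channel. Both yields are thus evaluated in the same pure state $V^{\otimes l}\varphi$ on $RB'E'B''E''$, and they are
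\[y_2(\varphi')=I(R\rangle B'E''),\qquad y_2(\varphi'')=I(R\rangle E'B'').\]
By the case of equality in E2, they add up to zero.

The state $\varphi'\otimes\varphi''$ therefore has yield $(c,0)$. It has $l$ channel inputs, $\dim X_1=d_\kr^l$ and $\dim X_2=(d_\hr d_\kr)^l$. Exchanging the indices $1$ and $2$ in the construction, with the same $T$, leaves $c$ unchanged. It gives a state with yield $(0,c)$ and with the two dimensions exchanged. Let $\psi$ be the tensor product of these two states.
\end{proof}

For later use we prove Theorem \ref{thm:pair} in a form that tolerates perturbations of the channels.
\begin{lemma}\label{lem:robust}
Suppose that $Q(\cn_1)$, $Q(\cn_2)$ and $Q(\bar\cn)$ are at least $r$. Let $\delta\ge0$ and $0<r'\le r-\nu(\delta)$. Then
\begin{equation}
Q\big((\{\cn_1,\cn_2\})_\delta\big)\ge\frac{r'^2}{r'+\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\fri_i=(\{\cn_i\})_\delta$. Lemma \ref{lem:cont} gives $Q(\fri_i)\ge r'$. Take any $l$ and $\rho$, and let $\psi$ be the state from Lemma \ref{lem:sim}. For $\cn\in\fri_i$, Lemma \ref{lem:cont} also gives
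\[I(R\rangle X_iB^{2l})_{\psi,\cn}\ge2I_c(\rho,\bar\cn^{\otimes l})-2l\nu(\delta).\]
By Lemma \ref{lem:side},
\[Q(\fri_1\cup\fri_2)\Big(2l+\frac{2l\Lambda}{r'}\Big)\ge2I_c(\rho,\bar\cn^{\otimes l})-2l\nu(\delta).\]
Divide by $2l$ and take the supremum over $l$ and $\rho$. The right-hand side becomes $Q(\bar\cn)-\nu(\delta)\ge r'$.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:pair}]
Take $\delta=0$ and $r'=r$ in Lemma \ref{lem:robust}, and use $r\le\Lambda/3$.
\end{proof}

\section{Achievability III: From pairs to arbitrary sets}\label{sec:sets}
We place one share of a secret on each edge of the complete graph on $\{1,\dots,m\}$, in such a way that the edges at any vertex recover the secret. The following is a variant over $\zz_m$ of the codes in \cite{hayden-may,hnss,wks}.
\begin{lemma}\label{lem:share}
Let $m\ge2$. There is a pure state on $R\otimes\bigotimes_{j<k}X_{jk}$, with all factors of dimension $m$, such that $I(R\rangle Y_i)=\log m$ for every $i$. Here $Y_i$ consists of the $X_{jk}$ with $i\in\{j,k\}$.
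\end{lemma}
\begin{proof}
Normalize the vector
\[\sum_{c\in\zz_m^m}|c_1+\dots+c_m\rangle_R\otimes\bigotimes_{j<k}|c_j-c_k\rangle_{X_{jk}} .\]
Fix $i$, let $Z_i$ consist of the shares outside $Y_i$, and put $u_k=c_k-c_i$ for $k\ne i$. Since $mc_i=0$, the label of $R$ is $\sum_{k\neq i}u_k$. The labels of $Y_i$ are the $u_k$ up to fixed signs, and those of $Z_i$ are the differences $u_j-u_k$. The state is thus a uniform superposition over $u\in\zz_m^{m-1}$ in which $Y_i$ records $u$. Its marginal on $RZ_i$ is consequently diagonal.

The differences determine $u$ up to adding a constant $a\in\zz_m$ to all entries, so $S(Z_i)=(m-2)\log m$. Such a shift changes the label of $R$ by $(m-1)a=-a$. Hence the labels of $RZ_i$ determine $u$, and $S(RZ_i)=(m-1)\log m$. By purity, $I(R\rangle Y_i)=-I(R\rangle Z_i)=\log m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:union}]
Apply Lemma \ref{lem:side} with $l=0$ to the state of Lemma \ref{lem:share}, addressing $X_{jk}$ to the set $\fri_j\cup\fri_k$. For $\cn\in\fri_i$ let $J$ be the set of edges at $i$. The hypothesis holds with $\gamma=\log m$, and every share has $\log\dim X_{jk}=\log m$. Cancelling this factor gives (\ref{eq:union}).
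\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=\overline{\conv(\fri)}$. By Theorem \ref{thm:known} and Lemma \ref{lem:cont} we have $\Ar(\fri)=Q(K)$ and $r=\min_{\cn\in K}Q(\cn)$. The upper bound in (\ref{eq:main}) follows, and the last assertion of the theorem will follow from the lower bound. For the lower bound we may assume $r>0$. Put
\[x=r/\Lambda\le1/3,\qquad\delta=x^2/16 .\]
Since $\log d_\kr\le\Lambda/2$ and $\Lambda\ge3$,
\[\nu(\delta)\le\frac{x^2\Lambda}8+x=r\Big(\frac x8+\frac1\Lambda\Big)\le\frac r2 .\]

Choose a maximal set $\cn_1,\dots,\cn_m\in K$ with pairwise distances greater than $\delta$. The sets $\fri_i=(\{\cn_i\})_\delta$ cover $K$. Inside the $D$-dimensional affine hull of $K$, the balls of radius $\delta/2$ about the $\cn_i$ are disjoint and lie in a ball of radius $1+\delta/2$. Comparing volumes gives
\[m\le(1+2/\delta)^D\le(6/x)^{2D}.\]

Because $K$ is convex, $\frac12(\cn_i+\cn_j)$ has capacity at least $r$ for all $i,j$. This is the only use of convexity. Lemma \ref{lem:robust} with $r'=r/2$ yields
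\[Q(\fri_i\cup\fri_j)\ge\frac{r^2}{2r+4\Lambda}\ge\frac{rx}6 ,\]
also for $i=j$. Using Theorem \ref{thm:union} if $m\ge2$, we conclude that
\[Q(K)\ge Q(\fri_1\cup\dots\cup\fri_m)\ge\frac{rx}{6m^2}\ge r\Big(\frac x6\Big)^{4D+1}.\qedhere\]
\end{proof}

\section{Zero-capacity conditions: Monogamous pairs}\label{sec:zero}
We first show that the condition in Definition \ref{def:mono} extends from one channel use to all block lengths. The telescoping argument is that of \cite{ssw}.
\begin{lemma}\label{lem:tensor}
If $(\cn_1,\cn_2)$ is monogamous, then $y_1+y_2\le0$ for states with any number $l$ of channel inputs. In particular $Q(\{\cn_1,\cn_2\})=0$.
\end{lemma}
\begin{proof}
Let $\hat\cn_2$ be a complementary channel of $\cn_2$, with output $E$. Given a state $\sigma$ on $R\otimes X\otimes\hr$, put $X_1=X$ and let $X_2$ be a purifying system. The case of equality in E2 gives $y_2=-I(R\rangle XE)_{\sigma,\hat\cn_2}$. Monogamy therefore implies
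\begin{equation}\label{eq:lessnoisy}
I(R\rangle XB)_{\sigma,\cn_1}\le I(R\rangle XE)_{\sigma,\hat\cn_2}\qquad\text{for all }R,X,\sigma .
\end{equation}
Now let $\psi$ have $l$ channel inputs. Replace $\cn_1$ by $\hat\cn_2$ in one position at a time, counting $X_1$ and the outputs of all other positions as the system $X$ in (\ref{eq:lessnoisy}). Together with E2 this gives
\[y_1\le I(R\rangle X_1E^l)_{\psi,\hat\cn_2}\le-I(R\rangle X_2B^l)_{\psi,\cn_2}=-y_2 .\]
For trivial $X_1$ and $X_2$ we obtain $I_c(\rho,\cn_1^{\otimes l})+I_c(\rho,\cn_2^{\otimes l})\le0$ for every $\rho$. Part 1 of Theorem \ref{thm:known} then gives $Q(\{\cn_1,\cn_2\})=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compound}]
``1 implies 3.'' Every subset of $\overline\fri$ has capacity at least $Q(\overline\fri)=Q(\fri)>0$. Apply this to single channels and, with Lemma \ref{lem:tensor}, to pairs.

``3 implies 2.'' Let $\cn_1,\cn_2\in\overline\fri$. There is a state $\psi$ with one channel input and yield $(y_1,y_2)$ such that $y_1+y_2>0$. One of the two numbers may be negative, which we repair as follows. A maximally entangled pair of qubits on $RX_1$, with no channel input, has yield $(1,-1)$. One on $RX_2$ has yield $(-1,1)$. Choose $k\in\nn$ with $k(y_1+y_2)>1$ and an integer $a$ with $-ky_1<a<ky_2$. Then $\psi^{\otimes k}$, together with $|a|$ pairs of the appropriate kind, has yield $(ky_1+a,\,ky_2-a)$. Both entries are positive. Since $Q(\cn_1)$ and $Q(\cn_2)$ are positive, Lemma \ref{lem:side} with $\fri_i=\{\cn_i\}$ shows that $Q(\{\cn_1,\cn_2\})>0$.

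``2 implies 1.'' By Lemma \ref{lem:cont} and compactness, $Q(\{\cn,\cm\})$ has a minimum $r>0$ on $\overline\fri\times\overline\fri$. Choose $\delta>0$ with $\nu(\delta)\le r/2$. Cover $\overline\fri$ by sets $\fri_i=(\{\cn_i\})_\delta$, $i=1,\dots,m$, with $\cn_i\in\overline\fri$ and $m\ge2$ (repetitions are allowed). Lemma \ref{lem:cont} gives $Q(\fri_i\cup\fri_j)\ge r/2$, and Theorem \ref{thm:union} gives $Q(\fri)>0$.
\end{proof}

\begin{remark}
Lemmas \ref{lem:sim} and \ref{lem:tensor} together show that the midpoint of a monogamous pair has zero quantum capacity. This is why only one of the two obstructions in Theorem \ref{thm:compound} is visible for convex sets, and hence for AVQCs.
\end{remark}

\section{Two examples}\label{sec:examples}
\subsection{Failure of the minimax formula}\label{sec:gap}
We prove Theorem \ref{thm:gap}. The building block is a channel $\cw$ that encrypts $n$ data qubits. The key can be read off from the noise on $t$ further qubits by someone who holds their entangled partners. For $t\gg n$, a small amount of entanglement turns out to be of almost no help.

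Let $U$ and $M$ consist of $n$ qubits each, and $L$ of $t\ge2n$ qubits. Put $G=M\otimes L$ and $d=\dim G=2^{n+t}$. We write $P_a$, $a\in\ff_2^{2k}$, for the Hermitian Pauli strings on $k$ qubits. Identify $\ff_2^t$ with the field $\ff_{2^t}$ and fix an $\ff_2$-linear surjection $f:\ff_{2^t}\to\ff_2^{2n}$. The channel $\cw$ on $G$ draws $x,z\in\ff_{2^t}$ uniformly and independently and conjugates its input by
\begin{equation}
P_{f(xz)}\otimes P_{(x,z)} .
\end{equation}

The AVQC $\fri=\{\cn_1,\cn_2\}$ has input $U\otimes G$. Its output is $U\otimes G$ together with a flag qubit that tells the receiver which state was chosen.
\begin{itemize}
\item $\cn_1$ leaves $U$ untouched and applies $\cw$ to $G$.
\item $\cn_2$ replaces $U$ by a fixed pure state and leaves $G$ untouched.
\end{itemize}
Here $\Lambda=3(2n+t)+2\le7t$.

\begin{lemma}\label{lem:mixtures}
Every mixture $\cn=q\cn_1+(1-q)\cn_2$ has $Q(\cn)\ge n/5$.
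\end{lemma}
\begin{proof}
An erasure channel on $k$ qubits with erasure probability $p$ has coherent information $k(1-2p)$ on the maximally mixed state. On $U$, the channel $\cn$ is an erasure channel with $p=1-q$. So $Q(\cn)\ge n(2q-1)$, which settles the case $q\ge3/5$.

For $q\le3/5$, use the channel twice and prepare the two copies of $L$ in the standard maximally entangled state $\Phi$. If both flags show $2$, both copies of $M$ arrive intact. If exactly one flag shows $1$, then $P_{(x,z)}$ has acted on one half of $\Phi$. The resulting vectors are orthonormal for different $(x,z)$, so the receiver can measure $(x,z)$ and undo $P_{f(xz)}$. If both flags show $1$, he declares an erasure. Two uses of $\cn$ thus simulate an erasure channel on $2n$ qubits with $p=q^2$. Hence $Q(\cn)\ge n(1-2q^2)\ge7n/25$.
\end{proof}

\begin{lemma}\label{lem:hiding}
Let $\sigma$ be any state on $Z\otimes G^{\otimes l}$ and $\omega=(\id_Z\otimes\cw^{\otimes l})(\sigma)$. For every $s\in[0,1]$,
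\begin{equation}
I(Z:G^l)_\omega\le s\log\dim Z+l\log\big(1+4^nd^{-s}\big).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{A.} \emph{The spectrum of $\cw$.} Each string $P_a\otimes P_b$ is an eigenvector of $\cw$, with eigenvalue
\[4^{-t}\sum_{x,z}(-1)^{\alpha(xz)+\beta(x)+\beta'(z)} .\]
Here $\alpha,\beta,\beta'$ are the $\ff_2$-linear functionals given by the commutation relations. We have $(\beta,\beta')=0$ only for $b=0$ and, since $f$ is onto, $\alpha=0$ only for $a=0$. If $a=0$ and $b\ne0$, the sum vanishes. If $a\ne0$, the bilinear form $\alpha(xz)$ is non-degenerate. The sum over $z$ then vanishes for all but one $x$, and the eigenvalue is $\pm2^{-t}$.

The support of a Pauli string $P$ on $G^{\otimes l}$ is the set of positions in $\{1,\dots,l\}$ where it is not the identity. If $P$ has support $T$, its eigenvalue $\lambda_P$ under $\cw^{\otimes l}$ thus satisfies $\lambda_P^2\le4^{-t|T|}$.

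\textbf{B.} \emph{Reduction to marginals.} Restricting $Z$ to the support of $\sigma_Z=\omega_Z$, we may assume that $\sigma_Z$ is invertible. Put
\[\tau=\sigma_Z^{-1/4}\sigma\,\sigma_Z^{-1/4}=d^{-l}\sum_P\tau_P\otimes P .\]
Let $\tau_{ZT}$ and $\sigma_{ZT}$ be the partial traces over the positions outside $T$. Orthogonality of the Pauli strings shows that the sum of $\|\tau_P\|_2^2$ over all $P$ with support contained in $T$ equals $d^{|T|}\|\tau_{ZT}\|_2^2$.

With $\xi=\sigma_Z\otimes d^{-l}\mathbf 1$, the mutual information is at most the relative entropy of $\omega$ with respect to $\xi$. This in turn is at most the sandwiched R\'enyi divergence of order two, $\log\|\xi^{-1/4}\omega\,\xi^{-1/4}\|_2^2$ \cite{renyi}. Therefore
\begin{equation}\label{eq:collision}
2^{I(Z:G^l)_\omega}\le\sum_P\lambda_P^2\|\tau_P\|_2^2\le\sum_T(4^{-t}d)^{|T|}\,\|\tau_{ZT}\|_2^2 .
\end{equation}

\textbf{C.} \emph{The marginals.} A bipartite pure state $\varphi$ of Schmidt rank at most $\kappa$ satisfies $\varphi\le\kappa\,\varphi_Z\otimes\mathbf 1$. By linearity, $\sigma_{ZT}\le\kappa\,\sigma_Z\otimes\mathbf 1$ holds with $\kappa=\min\{\dim Z,d^{|T|}\}$. Hence
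\[\|\tau_{ZT}\|_2^2=\tr\big(\sigma_Z^{-1/2}\sigma_{ZT}\,\sigma_Z^{-1/2}\sigma_{ZT}\big)\le\kappa\le(\dim Z)^s\,d^{(1-s)|T|}.\]
Insert this into (\ref{eq:collision}) and use $4^{-t}d^2=4^n$. The sum is then at most $(\dim Z)^s(1+4^nd^{-s})^l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Lemma \ref{lem:mixtures} gives the bound on $Q_{\min}$, and $\Ar(\fri)=Q(\conv(\fri))\le Q(\{\cn_1,\cn_2\})$. It remains to bound the last quantity.

Consider $(l,k_l)$-codes whose entanglement fidelity is at least $1-\eps_l$ for both channels, where $\eps_l\to0$. Let $\sigma$ be the state on $RU^lG^l$ obtained by encoding one half of a maximally entangled state, so that $\dim R=k_l$. Let $\omega$ arise from $\sigma$ by applying $\cw^{\otimes l}$. For either channel, the decoded state is within distance $\sqrt{\eps_l}$ of the maximally entangled state. By data processing and E3, both $I(R\rangle U^lG^l)_\omega$ (for $\cn_1$) and $I(R\rangle G^l)_\sigma$ (for $\cn_2$) are at least $(1-2\sqrt{\eps_l})\log k_l-2$.

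On the other hand, $\sigma$ and $\omega$ agree on $RU^l$, so
\begin{align*}
I(R\rangle U^lG^l)_\omega&=I(R\rangle U^l)_\sigma+I(R:G^l|U^l)_\omega\le I(R\rangle U^l)_\sigma+I(RU^l:G^l)_\omega,\\
I(R\rangle G^l)_\sigma&\le-I(R\rangle U^l)_\sigma ,
\end{align*}
where the second line is E2. Adding the two lines and applying Lemma \ref{lem:hiding} with $Z=RU^l$ gives
\[2(1-2\sqrt{\eps_l})\log k_l-4\le s(\log k_l+nl)+l\log(1+4^nd^{-s}).\]
Choose $s=3n/(n+t)\le1$, so that $4^nd^{-s}=2^{-n}$. Dividing by $l$, letting $l\to\infty$ and using $2-s\ge1$, we arrive at
\[Q(\{\cn_1,\cn_2\})\le sn+\log(1+2^{-n})\le\frac{3n^2}t+2^{1-n}.\qedhere\]
\end{proof}

\subsection{Equality in the bound for unions}\label{sec:switch}
Fix $m\ge2$. The input consists of a qubit and a label register whose basis is indexed by the edges of the complete graph on $\{1,\dots,m\}$. The channel $\cn_i$ measures the label and hands the result to the receiver. It forwards the qubit if the edge contains $i$, and replaces it by a fixed pure state otherwise. Using the label $\{i,j\}$ throughout shows that $Q(\{\cn_i,\cn_j\})\ge1$.

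Take any purified input for $l$ uses. The distribution of the measured labels, and the conditional states of $R$ and the qubits, do not depend on $i$. Given the labels, let $Y_i$ be the set of qubits whose edge contains $i$, and let $l_{ij}$ be the number of qubits in $Y_i\cap Y_j$. Then $I_c(\rho,\cn_i^{\otimes l})$ is the expectation of $I(R\rangle Y_i)$ over the labels. Removing $l_{ij}$ qubits from the receiver lowers a coherent information by at most $2l_{ij}$. So E2 gives
\[I(R\rangle Y_i)+I(R\rangle Y_j)\le I(R\rangle Y_i)+I(R\rangle Y_j\setminus Y_i)+2l_{ij}\le2l_{ij}.\]
Since $\sum_{i<j}l_{ij}=l$, some pair has $\mathbb E\,l_{ij}\le l/\binom m2$. Hence $Q(\{\cn_1,\dots,\cn_m\})\le1/\binom m2$. For $\fri_i=\{\cn_i\}$ the right-hand side of (\ref{eq:union}) is at least this large, so equality holds there.

\section{Conclusion}
With common randomness, a finite-dimensional AVQC can transmit entanglement at a positive rate exactly when every memoryless channel in its closed convex hull can. For a finite AVQC this means that an adversary who can prevent quantum communication at all can do so by independent, identically distributed choices, even if he announces their distribution. Keeping the distribution secret may still reduce the rate by an unbounded factor. For compound channels we found exactly one further obstruction, and it involves only two channels at a time.

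Several questions remain. The order $r^2/\Lambda$ is the correct one for a pair of channels, but we do not claim that the exponent $4D+1$ in Theorem \ref{thm:main} is optimal. It comes from covering the convex hull by small balls, and we do not know whether it can be replaced by an absolute constant. For deterministic codes our criterion contains symmetrizability as a separate alternative. Whether this alternative is redundant is the subject of the conjecture at the end of \cite{abbn}, which we have not addressed. Finally, Lemma \ref{lem:sim} needs side channels that carry quantum information. It would be interesting to know whether Theorem \ref{thm:main} has an analog for the private capacity, where such side channels need not be available.

\end{document}
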